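# Continuous differentiability of network equilibrium arc flows with unused minimum-cost paths and vanishing cost slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentiation theorem of Cho, Smith and Friesz requires that all minimum-cost paths be used and that the arc-cost Jacobian be positive definite. Both requirements are relaxed here. In addition to a block of interacting arcs with positive definite Jacobian, we admit arcs with separable costs that are positive but have zero slope at zero flow, such as BPR costs. For positive demands, a necessary and sufficient condition is given for the equilibrium arc flows to be continuously differentiable. If such arcs are perturbed only through their capacities, the condition is that minimum-cost paths remain so to first order. If their free-flow costs also vary, the flows are continuously differentiable provided that the set of minimum-cost paths is constant, these arcs have a common power $\beta$, and the free-flow costs are $C^m$ with $m\ge\beta$. Examples show that none of these three provisions can be dropped. The results also answer a question of Cominetti, Dose and Scarsini on demand perturbations.

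## 1. Introduction

Gradient formulas for equilibrium arc flows go back to Tobin and Friesz (1988). Cho, Smith and Friesz (2000, Theorem 4.1) eliminated the path variables and proved that the flows are continuously differentiable in the parameters under two main hypotheses: some equilibrium uses every minimum-cost path (their condition C2), and the cost Jacobian is positive definite (C4). Yang and Bell (2007) work under similar hypotheses. Both fail when a minimum-cost path contains an empty arc with the Bureau of Public Roads (BPR) cost $t_a+\kappa_af_a^\beta$, $\beta>1$.

The first hypothesis can be avoided by solving a linearized equilibrium problem, which yields directional derivatives and criteria for a gradient to exist at a point (Qiu and Magnanti, 1989; Patriksson, 2004, with the comment of Robinson, 2006; Lu, 2008). Without the second, separable equilibrium costs remain directionally differentiable, but flows need not be (Josefsson and Patriksson, 2007). Wang, Shao and Wu (2026) obtain $C^1$ results without positive slopes for the total equilibrium cost.

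For the flows themselves, the closest result is that of Cominetti, Dose and Scarsini (2024, Theorem 3.2). For separable costs with positive slopes, they show that the flows are $C^1$ along any $C^1$ demand curve on which the set of minimum-cost paths is constant. They allow zero slopes only on sets of arcs containing no undirected cycle (Remark 3.5). They leave open whether the theorem extends to costs whose slope vanishes only at zero flow, as BPR costs do.

Our objective is to determine when the flows are $C^1$ in the presence of such costs. Theorem 4.1 gives an exact criterion, which contains the theorem of Cho, Smith and Friesz. Theorem 4.2 verifies it for demand and capacity perturbations and, under a sharp smoothness assumption, for perturbations of free-flow costs such as tolls. Corollary 4.2 answers the open question affirmatively on open parameter sets of any dimension. The implicit function theorem is unavailable, since the reduced Jacobian may be singular. Its place is taken by the nonnegativity of flows.

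Three ingredients are adapted from earlier work. The pointwise test in Theorem 3.1 is a version, for vanishing slopes, of the gradient criteria of Patriksson (2004) and Lu (2008). Conformal decompositions were used in flow sensitivity by Granot and Veinott (1985). The rescaling step in Theorem 4.2 is modeled on Glaeser's (1963) inequality and on the regularity theory for roots of hyperbolic polynomials, where an analogous smoothness threshold occurs (Bronshtein, 1979; Colombini, Orrù and Pernazza, 2012; Parusiński and Rainer, 2015).

## 2. Network equilibria and flow exchanges

Let $A$ be a set of $\alpha$ arcs and $W$ a finite set of origin–destination pairs. Each $w\in W$ has a finite nonempty path set $P_w$, and $P$ is the disjoint union of these sets. Let $\Delta$ and $\Lambda$ be the arc–path and pair–path incidence matrices. The path flows consistent with arc flows $f$ and demands $T\ge0$ form the set

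$$H(f,T)=\{h\ge0:\ \Delta h=f,\ \Lambda h=T\}.$$

Given arc costs $c$, put $c_p=\Delta_p^{\mathsf T}c$ and $c_w=\min_{p\in P_w}c_p$. The *excess cost* of $p\in P_w$ is $r_p=c_p-c_w\ge 0$. The vector $f$ is an *equilibrium* if some $h\in H(f,T)$ satisfies $\sum_ph_pr_p=0$. This sum equals $f^{\mathsf T}c-\sum_wT_wc_w$, so every $h\in H(f,T)$ then uses only minimum-cost paths.

For $P'\subseteq P$, the space of *flow exchanges* among the paths of $P'$ is

$$L(P')=\{\Delta\eta:\ \Lambda\eta=0,\ \eta\text{ is supported on }P'\}.$$

A vector $y$ is orthogonal to $L(P')$ iff, for each $w$, the number $\Delta_p^{\mathsf T}y$ is the same for all $p\in P'\cap P_w$.

Two classical facts will be used.

**Error bound** (Hoffman, 1952). There is a constant $K_0$ such that, if $H(f',T')\neq\emptyset$, every $h\in H(f,T)$ lies within distance $K_0(\|f'-f\|+\|T'-T\|)$ of $H(f',T')$.

**Conformal decomposition** (Rockafellar, 1969). A *circuit* of a subspace $L\subseteq\mathbb R^\alpha$ is a unit vector of $L$ with inclusion-minimal support. There are finitely many circuits. Every $z\in L$ is a sum $\sum_i\lambda_i\gamma^i$ of at most $\alpha$ terms, with circuits $\gamma^i$ and weights $\lambda_i>0$, such that $\gamma^i_az_a>0$ whenever $\gamma^i_a\ne0$.

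Let $\Gamma$ be the finite set of circuits of all the spaces $L(P')$, and let $\delta>0$ be a lower bound for the absolute values of their nonzero entries. In a conformal decomposition of $z\in L(P')$ we then have

$$|z_a|\ge\delta\lambda_i\quad\text{whenever }\gamma^i_a\ne0. \tag{1}$$

## 3. Perturbation systems with flat arcs

Let $U\subseteq\mathbb R^k$ be open. A *perturbation system* consists of $C^1$ functions $T:U\to\mathbb R_+^W$ and $c:\mathbb R_+^\alpha\times U\to\mathbb R_+^\alpha$, together with a continuous function $f:U\to\mathbb R^\alpha_+$ such that $f(\varepsilon)$ is an equilibrium for $c(\cdot,\varepsilon)$ and $T(\varepsilon)$. Cho, Smith and Friesz (2000, Theorem 3.1) derive the continuity of $f$ from local uniqueness. For strictly increasing separable costs it is automatic, because equilibrium arc flows are unique and limits of equilibria are equilibria.

We use the following notation:

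- $C(\varepsilon)=\nabla_fc(f(\varepsilon),\varepsilon)$ and $B(\varepsilon)=\nabla_\varepsilon c(f(\varepsilon),\varepsilon)$;
- $r_p(\varepsilon)$ is the excess cost of $p$ at $f(\varepsilon)$;
- $P(\varepsilon)=\{p:r_p(\varepsilon)=0\}$, $P_w(\varepsilon)=P(\varepsilon)\cap P_w$ and $L(\varepsilon)=L(P(\varepsilon))$;
- $P^+(\varepsilon)\subseteq P(\varepsilon)$ is the set of paths used by at least one $h\in H(f(\varepsilon),T(\varepsilon))$.

**Definition 3.1.** A perturbation system is *admissible* if $A$ can be partitioned into sets $A_1$ and $A_2$, either possibly empty, so that the following hold for all $\varepsilon\in U$.

**D1** (Cost structure). The costs on $A_1$ do not depend on the flows on $A_2$, and the $A_1\times A_1$ block of $C(\varepsilon)$ is positive definite, though not necessarily symmetric. Each $a\in A_2$ has a separable cost $c_a(x,\varepsilon)$, $x=f_a$, with $\partial_xc_a>0$ for $x>0$.

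For $a\in A_2$ put $d_a(\varepsilon)=\partial_xc_a(f_a(\varepsilon),\varepsilon)\ge0$. The arcs of $Z(\varepsilon)=\{a\in A_2:d_a(\varepsilon)=0\}$ are called *flat* at $\varepsilon$. They carry no flow.

**D2** (No free circulation). $L(\varepsilon)$ contains no nonzero nonnegative vector supported on $Z(\varepsilon)$.

Since $c(f(\varepsilon),\varepsilon)$ is orthogonal to $L(\varepsilon)$, condition D2 holds whenever the flat arcs have positive costs. By D1, $u^{\mathsf T}C(\varepsilon)u>0$ unless $u$ is supported on $Z(\varepsilon)$. Hence in an admissible system

$$u\in L(\varepsilon),\quad u^{\mathsf T}C(\varepsilon)u=0,\quad u_a\ge0\ \text{ for } a\in Z(\varepsilon)\quad\Longrightarrow\quad u=0. \tag{2}$$

Condition C2 of Cho, Smith and Friesz says that $P^+(0)=P(0)$. We replace it by the following.

**Definition 3.2.** A system is *persistent at* $\varepsilon_0$ if $r_p(\varepsilon)=o(\|\varepsilon-\varepsilon_0\|)$ for every $p\in P(\varepsilon_0)$. It is *persistent* if this holds at every $\varepsilon_0\in U$.

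A system with constant $P(\varepsilon)$ is persistent.

### 3.1. Limits of difference quotients

In the proofs the base point is taken to be $\varepsilon_0=0$. In this section $C$, $B$, $Z$ and $P^+$ denote values at $0$. By averaging, we may fix $h\in H(f(0),T(0))$ with support exactly $P^+$. The error bound provides $h(\varepsilon)\in H(f(\varepsilon),T(\varepsilon))$ with

$$\|h(\varepsilon)-h\|\le K_0\big(\|f(\varepsilon)-f(0)\|+\|T(\varepsilon)-T(0)\|\big). \tag{3}$$

**Lemma 3.1.** *For $\varepsilon$ near $0$ we have $P^+\subseteq P(\varepsilon)\subseteq P(0)$, and hence $L(\varepsilon)\subseteq L(0)$.*

**Proof.** By (3), $h(\varepsilon)$ is positive on $P^+$ for small $\varepsilon$. The second inclusion follows from the continuity of the excess costs. □

**Lemma 3.2.** *Suppose that $\tau_n\to0^+$, $\varepsilon_n/\tau_n\to\xi$ and $(f(\varepsilon_n)-f(0))/\tau_n\to u$. Put $y=Cu+B\xi$. Then:*

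*(i) $u_a\ge0$ for $a\in Z$, and $u=\Delta\eta$ for some $\eta$ supported on $P(0)$ with $\Lambda\eta=\nabla T(0)\xi$ and $\eta_p\ge0$ for $p\notin P^+$.*

*(ii) For $p\in P_w(0)$, the ratio $r_p(\varepsilon_n)/\tau_n$ tends to $\hat r_p=\Delta_p^{\mathsf T}y-\min_{p'\in P_w(0)}\Delta_{p'}^{\mathsf T}y$.*

*(iii) $(u-\Delta\eta')^{\mathsf T}y=0$ for every $\eta'$ supported on $P^+$ with $\Lambda\eta'=\nabla T(0)\xi$.*

**Proof.** By (3), $(h(\varepsilon_n)-h)/\tau_n$ converges along a subsequence to some $\eta$. Together with Lemma 3.1 and $f_a(0)=0$ for $a\in Z$, this gives (i).

For $p\in P_w(0)$, the cost of $p$ at $\varepsilon_n$ is $c_w(0)+\tau_n\Delta_p^{\mathsf T}y+o(\tau_n)$. By Lemma 3.1 the minimum cost at $\varepsilon_n$ is attained in $P_w(0)$. This gives (ii).

If $p\in P^+$ or $\eta_p>0$, then $h_p(\varepsilon_n)>0$ for large $n$ in the subsequence, so $\hat r_p=0$. Thus $\hat r$ vanishes on the support of $\eta-\eta'$. Since $\Lambda(\eta-\eta')=0$, we obtain $(u-\Delta\eta')^{\mathsf T}y=\sum_{p\in P(0)}(\eta_p-\eta'_p)\hat r_p=0$. □

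**Lemma 3.3.** *In an admissible system, $\|f(\varepsilon)-f(0)\|=O(\|\varepsilon\|)$.*

**Proof.** Otherwise Lemma 3.2 applies to some sequence with $\tau_n=\|f(\varepsilon_n)-f(0)\|$, $\xi=0$ and $\|u\|=1$. Then $u\in L(0)$ and $u\ge0$ on $Z$. Part (iii) with $\eta'=0$ gives $u^{\mathsf T}Cu=0$, which contradicts (2). □

### 3.2. Reduction to the used paths

**Theorem 3.1** [Reduction Theorem]. *For an admissible system and $\varepsilon_0\in U$, consider the following statements.*

*(a) $f$ is differentiable at $\varepsilon_0$.*

*(b) The system is persistent at $\varepsilon_0$.*

*(c) There is a matrix $X$, whose rows outside $P^+(\varepsilon_0)$ vanish, such that $\Lambda X=\nabla T(\varepsilon_0)$ and $J=\Delta X$ satisfies*

$$z^{\mathsf T}\big(C(\varepsilon_0)J+B(\varepsilon_0)\big)=0\quad\text{for all }z\in L(\varepsilon_0). \tag{4}$$

*Then (b) and (c) are equivalent, and they imply (a) with $\nabla f(\varepsilon_0)=J$. If all demands are positive at $\varepsilon_0$, the three statements are equivalent.*

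**Proof.** *(c) implies (a) and (b).* By Lemma 3.3, every sequence of nonzero $\varepsilon_n\to0$ has a subsequence to which Lemma 3.2 applies with $\tau_n=\|\varepsilon_n\|$. Put $v=u-J\xi\in L(0)$. Part (iii) with $\eta'=X\xi$ gives $v^{\mathsf T}(Cu+B\xi)=0$. Subtracting (4) yields $v^{\mathsf T}Cv=0$.

Paths in $P^+$ contain no flat arcs, so the rows of $J$ indexed by $Z$ vanish and $v\ge0$ on $Z$. By (2), $u=J\xi$. Then $y$ is orthogonal to $L(0)$ by (4), so $\hat r=0$. Since the sequence was arbitrary, (a) and (b) follow.

*(b) implies (c).* Let $\xi$ be a coordinate vector. By Lemma 3.3 we may apply Lemma 3.2 along the two rays through $\pm\xi$, obtaining $u^\pm$, $\eta^\pm$ and $y^\pm$. By (b) and part (ii), both $y^+$ and $y^-$ are orthogonal to $L(0)$. The vector $z=u^++u^-$ lies in $L(0)$, is nonnegative on $Z$, and satisfies $Cz=y^++y^-$. Hence $z=0$ by (2).

It follows that $h+\tau(\eta^++\eta^-)\in H(f(0),T(0))$ for small $\tau>0$, so $\eta^++\eta^-$ vanishes outside $P^+$. Both summands are nonnegative there, so $\eta^+$ is supported on $P^+$. Take $\eta^+$ as the column of $X$ corresponding to $\xi$.

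*(a) implies (b) when $T(0)>0$.* Each $P_w$ contains a path $p^*\in P^+$, and $c_w=c_{p^*}$ near $0$ by Lemma 3.1. Thus $r_p$ is differentiable at $0$ for each $p\in P_w(0)$. It attains its minimum value zero there, so its gradient vanishes. □

Statement (c) can be tested by linear algebra at the base point. Let the columns of $N$ be a basis of $L(P^+)$. Choose $X_0$ supported on $P^+$ with $\Lambda X_0=\nabla T(0)$, which is possible because $\nabla T_w(0)=0$ whenever $T_w(0)=0$. Put $J_0=\Delta X_0$. The matrix $N^{\mathsf T}CN$ is positive definite, since used paths contain no flat arcs. The only candidate for $J$ is therefore

$$J=J_0-N(N^{\mathsf T}CN)^{-1}N^{\mathsf T}(CJ_0+B), \tag{5}$$

with $J=J_0$ if $L(P^+)=\{0\}$. Persistence holds iff, for each $w$, the row $\Delta_p^{\mathsf T}(CJ+B)$ is the same for all $p\in P_w(0)$. When $P^+=P(0)$, formula (5) solves the linear system (67) of Cho, Smith and Friesz.

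## 4. Continuity of the arc-flow gradient

In an admissible persistent system, $J(\varepsilon)=\nabla f(\varepsilon)$ exists and satisfies (4) at every point of $U$. Its row $J_a(\varepsilon)$ vanishes whenever $f_a(\varepsilon)=0$. For $\gamma\in\Gamma$ supported on $A_2$, put $d_\gamma(\varepsilon)=\sum_a|\gamma_a|d_a(\varepsilon)$ and

$$\theta_\gamma(\varepsilon)=\begin{cases}\|\gamma^{\mathsf T}B(\varepsilon)\|/d_\gamma(\varepsilon)&\text{if }\gamma\in L(\varepsilon)\text{ and }d_\gamma(\varepsilon)>0,\\[2pt]0&\text{otherwise.}\end{cases}$$

This ratio compares the direct effect of the parameters on the cost of a flow exchange with the congestion slope that resists the exchange.

### 4.1. An exact criterion

Fix the base point $0$. Write $Z=Z(0)$ and $Y=A\setminus Z$, and let $\Gamma_Z$ be the set of circuits in $\Gamma$ supported on $Z$.

**Lemma 4.1.** *In an admissible persistent system, $J_a$ is continuous at $0$ for every $a\in Y$. For $a\in Z$, as $\varepsilon\to0$,*

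$$\|J_a(\varepsilon)\|\le o(1)+\frac\alpha\delta\max\{\theta_\gamma(\varepsilon):\ \gamma\in\Gamma_Z,\ \gamma_a\ne0\}, \tag{6}$$

*where an empty maximum is zero.*

**Proof.** Let $\xi$ be a unit vector. All estimates below are uniform in $\xi$. By Theorem 3.1(c) and Lemma 3.1, both $J(\varepsilon)\xi$ and $J(0)\xi$ are images under $\Delta$ of path vectors supported on $P(\varepsilon)$. Their demands differ by $(\nabla T(\varepsilon)-\nabla T(0))\xi=o(1)$. Assigning this difference to one path of each $P_w(\varepsilon)$, we obtain

$$J(\varepsilon)\xi-J(0)\xi=b+z,\qquad b=o(1),\quad z\in L(\varepsilon).$$

Let $z=\sum_i\lambda_i\gamma^i$ be a conformal decomposition in $L(\varepsilon)$.

*Circuits that meet $Y$.* Let $\zeta$ be the sum of the terms whose supports meet $Y$. Then $\zeta_Y=z_Y$. By (1), each of these weights is at most $\|z_Y\|/\delta$, so $\|\zeta\|\le\alpha\|z_Y\|/\delta$. Since $\zeta\in L(\varepsilon)\subseteq L(0)$, we may subtract (4) at $0$ from (4) at $\varepsilon$:

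$$\zeta^{\mathsf T}C(\varepsilon)z=-\zeta^{\mathsf T}\big[C(\varepsilon)b+(C(\varepsilon)-C(0))J(0)\xi+(B(\varepsilon)-B(0))\xi\big]=o(1)\|z_Y\|.$$

By D1, $C(\varepsilon)$ is block diagonal with respect to $Y$ and $Z$. Its $Y$-block is uniformly positive definite near $0$, and its $Z$-block is diagonal and nonnegative. Since $\zeta_az_a\ge0$ for all $a$, the left side is at least $\mu\|z_Y\|^2$ for a constant $\mu>0$. Hence $z_Y=o(1)$. This proves the first assertion, and it shows that the weights of these circuits are $o(1)$.

*Circuits supported on $Z$.* Let $\lambda\gamma$ be such a term. On $Z$ we have $J(\varepsilon)\xi=b+z$, so (4) gives

$$\sum_a\gamma_ad_a(\varepsilon)(z_a+b_a)+\gamma^{\mathsf T}B(\varepsilon)\xi=0.$$

By conformality and (1), $\gamma_az_a\ge\delta\lambda|\gamma_a|$. If $d_\gamma(\varepsilon)>0$, it follows that

$$\delta\lambda\le\|b\|+\theta_\gamma(\varepsilon).$$

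If $d_\gamma(\varepsilon)=0$, every arc in the support of $\gamma$ is flat at $\varepsilon$. Then $J_a(\varepsilon)=0$ and $z_a=-b_a$ on that support, and (1) gives the same inequality. Summing over the at most $\alpha$ circuits that contain a given arc proves (6). □

**Theorem 4.1** [Differentiation Theorem]. *In an admissible persistent system, $f$ is differentiable on $U$, with gradient given at each point by (5). The gradient is continuous at $\varepsilon_0$ if and only if*

$$\lim_{\varepsilon\to\varepsilon_0}\theta_\gamma(\varepsilon)=0\quad\text{for every }\gamma\in\Gamma\text{ supported on }Z(\varepsilon_0). \tag{7}$$

*Consequently, in an admissible system with positive demands, $f$ is $C^1$ on $U$ if and only if the system is persistent and (7) holds at every $\varepsilon_0\in U$.*

**Proof.** The first assertion is Theorem 3.1. Sufficiency of (7) follows from Lemma 4.1, since $J_a(0)=0$ for $a\in Z$. Conversely, for $\gamma\in\Gamma_Z\cap L(\varepsilon)$, equation (4) reads

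$$\gamma^{\mathsf T}B(\varepsilon)=-\sum_a\gamma_ad_a(\varepsilon)J_a(\varepsilon).$$

Hence $\theta_\gamma(\varepsilon)\le\max_{a\in Z}\|J_a(\varepsilon)\|$, which tends to zero if $J$ is continuous at $0$. The last assertion follows because, with positive demands, differentiability implies persistence. □

To recover Theorem 4.1 of Cho, Smith and Friesz, delete the unused arcs and paths as they do, and take $A_2=\emptyset$. Their C4 gives D1 near $0$. Their C2 and Lemma 3.1 make $P(\varepsilon)$ constant near $0$. Conditions D2 and (7) are vacuous.

### 4.2. Systems that satisfy the criterion

**Definition 4.1.** An arc $a\in Z(\varepsilon_0)$ has *order* $\beta>1$ at $\varepsilon_0$ if its cost can be written as $c_a(x,\varepsilon)=t_a(\varepsilon)+g_a(x,\varepsilon)$, where $g_a(0,\varepsilon)=0$ and, for some $K$ and all $(x,\varepsilon)$ near $(0,\varepsilon_0)$,

$$K^{-1}x^{\beta-1}\le\partial_xg_a\le Kx^{\beta-1},\qquad\|\nabla_\varepsilon g_a\|\le Kx^\beta. \tag{8}$$

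We call $t_a$ the *free-flow cost* of $a$.

**Theorem 4.2** [Regularity Theorem]. *In an admissible persistent system, $\nabla f$ is continuous at $\varepsilon_0$ in each of the following cases.*

*(i) Every $a\in Z(\varepsilon_0)$ satisfies $\|\nabla_\varepsilon c_a(x,\varepsilon)\|=o(\partial_xc_a(x,\varepsilon))$ as $x\to0^+$ and $\varepsilon\to\varepsilon_0$.*

*(ii) The arcs of $Z(\varepsilon_0)$ have a common order $\beta$, their free-flow costs are $C^m$ near $\varepsilon_0$ for an integer $m\ge\beta$, and for all $\varepsilon$ near $\varepsilon_0$,*

$$z^{\mathsf T}c(f(\varepsilon),\varepsilon)=0\quad\text{for all }z\in L(\varepsilon_0)\text{ supported on }Z(\varepsilon_0). \tag{9}$$

Condition (9) holds whenever $P(\varepsilon)$ is constant near $\varepsilon_0$. Case (i) covers costs that do not depend on $\varepsilon$. It also covers all capacity perturbations $c_a=\phi_a(x/\kappa_a(\varepsilon))$ with positive $C^1$ capacities $\kappa_a$, however flat $\phi_a$ is at zero. In both cases the demands and the costs of the other arcs may be perturbed in any $C^1$ manner.

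Case (ii) is the harder one. The numerator and denominator of $\theta_\gamma$ both tend to zero, and the flows on the flat arcs may do so at unrelated rates. We treat these arcs in decreasing order of flow.

**Proof.** In case (i), the hypothesis extends to $x=0$ by continuity and gives $\|\gamma^{\mathsf T}B(\varepsilon)\|\le o(1)\,d_\gamma(\varepsilon)$. So (7) holds.

In case (ii), circuits outside $L(0)$ have $\theta_\gamma=0$ near $0$ by Lemma 3.1, and we disregard them. For $\gamma\in\Gamma_Z\cap L(0)$, define the $C^m$ function $s_\gamma=\sum_a\gamma_at_a$. By (9) and (8),

$$|s_\gamma(\varepsilon)|=\Big|\sum_a\gamma_ag_a(f_a(\varepsilon),\varepsilon)\Big|\le K\sum_{a:\gamma_a\ne0}f_a(\varepsilon)^\beta. \tag{10}$$

Since $f_a(\varepsilon)=o(\|\varepsilon\|)$ for $a\in Z$, we have $s_\gamma(\varepsilon)=o(\|\varepsilon\|^\beta)$. By Taylor's theorem,

$$D^ms_\gamma(0)=0\quad\text{if }m=\beta. \tag{11}$$

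Also, (8) implies that, whenever $d_\gamma(\varepsilon)>0$,

$$\theta_\gamma(\varepsilon)\le\frac{\|\nabla s_\gamma(\varepsilon)\|}{d_\gamma(\varepsilon)}+K^2\max_{a\in Z}f_a(\varepsilon). \tag{12}$$

By Lemma 4.1, it suffices to show that every sequence $\varepsilon_n\to0$ has a subsequence along which $J_a(\varepsilon_n)\to0$ for all $a\in Z$. Passing to a subsequence, number the arcs of $Z$ as $1,\dots,l$ so that

$$f_1(\varepsilon_n)\ge f_2(\varepsilon_n)\ge\dots\ge f_l(\varepsilon_n),$$

where each of these flows is either positive for all $n$ or zero for all $n$. In the latter case $J_a(\varepsilon_n)=0$. The *leading arc* of a circuit is the lowest-numbered arc in its support. For the arcs $j$ with positive flow, we prove the following by induction.

**Claim $j$.** *For each $R>0$, uniformly on the closed ball with center $\varepsilon_n$ and radius $Rf_j(\varepsilon_n)$, we have $J_j\to0$ and $\theta_\gamma\to0$ for every circuit $\gamma$ with leading arc $j$.*

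Assume the claims for all $i<j$. Put $\rho_n=f_j(\varepsilon_n)$ and $S=\{j,\dots,l\}$, and let $V_n(R)$ denote the ball in Claim $j$. These balls shrink to $0$. They are contained in the corresponding balls for $i<j$, so the earlier claims apply on them.

*Step 1: the flows on $S$ are bounded by a multiple of $\rho_n$ that does not depend on $R$.* For $\varepsilon\in V_n(R)$ put

$$u=f(\varepsilon)-f(\varepsilon_n)-J(0)(\varepsilon-\varepsilon_n).$$

For $a\notin S$ we have $J_a-J_a(0)\to0$ uniformly on $V_n(R)$. This follows from Lemma 4.1 if $a\in Y$, and from the earlier claims if $a<j$. By the mean value theorem, $u_a=o(\rho_n)$ for all $a\notin S$.

Next choose $p_w\in P_w(0)$ for each $w$, and let $E$ be the matrix with columns $\Delta_{p_w}$. The vector $f(\varepsilon)-ET(\varepsilon)$ and the columns of $J(0)-E\nabla T(0)$ all lie in $L(0)$. Since $T$ is $C^1$, it follows that $\operatorname{dist}(u,L(0))=o(\rho_n)$.

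Let $L_S$ be the space of vectors in $L(0)$ supported on $S$. The distance to the intersection of two fixed subspaces is at most a constant times the sum of the distances to each. Hence $\operatorname{dist}(u,L_S)=o(\rho_n)$.

Write $f_S$ for $f$ with its entries outside $S$ set to zero. On $S$ we have $u=f(\varepsilon)-f(\varepsilon_n)$, and $\|f_S(\varepsilon_n)\|\le\alpha\rho_n$. Therefore

$$\operatorname{dist}(f_S(\varepsilon),L_S)\le\alpha\rho_n+o(\rho_n).$$

By D2 and compactness, there is a constant $K_1$ such that $\|x\|\le K_1\operatorname{dist}(x,L_S)$ for all $x\ge0$ supported on $S$. Thus

$$\limsup_n\ \sup_{V_n(R)}\|f_S\|/\rho_n\le\alpha K_1\quad\text{for every }R. \tag{13}$$

*Step 2: the free-flow costs vary slowly.* Let $\gamma$ have leading arc $j$, so that it is supported on $S$. Define

$$\sigma_n(\xi)=\rho_n^{-\beta}s_\gamma(\varepsilon_n+\rho_n\xi).$$

By (10) and (13), $\limsup_n\sup_{\|\xi\|\le R}|\sigma_n|\le K_2$, with $K_2$ independent of $R$. Moreover,

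$$D^m\sigma_n(\xi)=\rho_n^{m-\beta}(D^ms_\gamma)(\varepsilon_n+\rho_n\xi)\to0$$

uniformly on bounded sets. This is immediate if $m>\beta$, and follows from (11) if $m=\beta$. Let $\pi_n$ be the Taylor polynomial of $\sigma_n$ at $0$ of degree $m-1$. Then $\sigma_n-\pi_n$ and its gradient tend to zero uniformly on bounded sets.

By equivalence of norms and scaling, every polynomial $\pi$ of degree less than $m$ satisfies

$$\sup_{\|\xi\|\le R}\|\nabla\pi\|\le\frac{K_3}R\sup_{\|\xi\|\le R}|\pi|,$$

where $K_3$ depends only on $m$ and $k$. Hence

$$\limsup_n\ \sup_{\|\xi\|\le R}\|\nabla\sigma_n\|\le K_2K_3/R.$$

The left side is nondecreasing in $R$, while the right side tends to zero as $R\to\infty$. So the left side is zero for every $R$. In other words,

$$\sup_{V_n(R)}\|\nabla s_\gamma\|=o(\rho_n^{\beta-1}). \tag{14}$$

*Step 3: the flow on $j$ does not collapse.* Let $G_n=\{\varepsilon\in V_n(R):f_j(\varepsilon)\ge\rho_n/2\}$. For a circuit $\gamma$ with leading arc $j$, (8) gives $d_\gamma\ge\delta K^{-1}(\rho_n/2)^{\beta-1}$ on $G_n$. By (12) and (14), $\theta_\gamma\to0$ uniformly on $G_n$. Every other circuit of $\Gamma_Z$ containing $j$ has a leading arc $i<j$ and is covered by Claim $i$. So (6) shows that $J_j\to0$ uniformly on $G_n$.

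For large $n$ we therefore have $\|J_j\|\le1/(4R)$ on $G_n$. Suppose that $f_j$ reached the value $\rho_n/2$ on some radius of $V_n(R)$. The segment from $\varepsilon_n$ to the first such point would lie in $G_n$, so $f_j$ could fall along it by at most $\rho_n/4$. This is a contradiction. Hence $G_n=V_n(R)$ for large $n$, and Claim $j$ follows.

Evaluating the claims at the centers $\varepsilon_n$ completes the proof. □

**Corollary 4.1** [BPR costs]. *Suppose that a perturbation system satisfies D1, and that each $a\in A_2$ has cost $t_a(\varepsilon)+\kappa_a(\varepsilon)f_a^{\beta_a}$, with $\beta_a>1$ and positive $C^1$ functions $t_a$ and $\kappa_a$.*

*(a) Let the demands be positive and the $t_a$ constant. Then $f$ is $C^1$ on $U$ iff it is differentiable on $U$, and this holds iff the system is persistent.*

*(b) Let all $\beta_a$ equal $\beta$, let the $t_a$ be $C^m$ with $m\ge\beta$, and let $P(\varepsilon)$ be constant. Then $f$ is $C^1$ on $U$.*

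**Proof.** D2 holds because the $t_a$ are positive. In (a) we have $\|\nabla_\varepsilon c_a\|=O(x)\,\partial_xc_a$, so Theorems 3.1 and 4.2(i) apply. In (b) the system is persistent and satisfies (8) and (9), so Theorem 4.2(ii) applies. □

The next corollary answers the question of Cominetti, Dose and Scarsini. It allows zero demands, zero free-flow costs and slopes that vanish to infinite order.

**Corollary 4.2** [Demand perturbations]. *Let each arc have a separable $C^1$ cost $c_a:\mathbb R_+\to\mathbb R_+$, independent of $\varepsilon$, with $c_a'(x)>0$ for $x>0$. Let $T:U\to\mathbb R_+^W$ be $C^1$ on an open set $U$, and suppose that $P(\varepsilon)$ is constant on $U$. Then $f$ is $C^1$ on $U$.*

**Proof.** Let $A_0$ be the set of arcs that carry no flow at any $\varepsilon\in U$. Replace $c_a(x)$ by $c_a(x)+x$ for $a\in A_0$. This changes neither $f(\varepsilon)$ nor the equilibrium path costs, and the arcs of $A_0$ are now never flat. D1 holds with $A_1=\emptyset$.

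To verify D2, let $z\ge0$ belong to the constant space $L(\varepsilon)$. Then $\sum_az_ac_a(f_a(\varepsilon))=0$ for all $\varepsilon\in U$. Costs are nonnegative, and positive at positive flow, so $z$ is supported on $A_0$. If $z$ is also supported on flat arcs, it must vanish.

The system is thus admissible and persistent, and Theorem 4.2(i) applies at every point. □

## 5. Examples

One origin is joined to one destination by three parallel arcs, with flows $f_0,x,y$. The parameter $\varepsilon=(u,v)$ ranges over a small disc about the origin. The costs and the demand are

$$c_0=f_0,\qquad c_1=1+x^\beta,\qquad c_2=1+s(\varepsilon)+y^{\beta'},\qquad T=1+q,\qquad q=b+b^\beta,$$

where $\beta,\beta'>1$, and the functions $b\ge0$ and $s$ vanish at the origin. These systems are admissible and have positive demand. At $\varepsilon=0$ all three arcs have minimum cost, arcs 1 and 2 are unused, and $C(0)=\operatorname{diag}(1,0,0)$. Thus both C2 and C4 fail, and the flat arcs form an undirected cycle.

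All three arcs have minimum cost exactly when $f_0=1+x^\beta$ and

$$x+x^\beta+y=q,\qquad x^\beta-y^{\beta'}=s. \tag{15}$$

As $x$ increases from $0$ to $b$ subject to the first equation, $x^\beta-y^{\beta'}$ increases from $-q^{\beta'}$ to $b^\beta$. So (15) has a nonnegative solution iff $-q^{\beta'}\le s\le b^\beta$, and in that case $x\le b$ and $y\le2b$.

In Examples 5.2–5.4 we take $b=v^2$. Differentiating (15) where $v\neq0$ gives

$$\partial_ux=\frac{\partial_us}{\beta x^{\beta-1}+\beta'y^{\beta'-1}(1+\beta x^{\beta-1})}. \tag{16}$$

Each of these three systems is persistent, so $f$ is differentiable, and $\partial_ux(0)=0$ because $x(0)=0$. To show that $f$ is not $C^1$, it suffices to keep (16) away from zero along a curve approaching the origin.

**Example 5.1** (The conclusion cannot be raised to $C^2$). Let $\beta=\beta'=4$, $b=u^2+v^2$ and $s=u^8$. Since $0\le s\le b^4$, the set $P(\varepsilon)$ is constant, and $f$ is $C^1$ by Corollary 4.1(b).

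By (15), $\tau^{-2}(x,y)(\tau u,\tau v)$ tends, as $\tau\to0$, to the nonnegative solution of

$$\bar x+\bar y=u^2+v^2,\qquad\bar x^4-\bar y^4=u^8.$$

If $x$ were twice differentiable at the origin, $\bar x$ would be a quadratic form. It is even in $u$, with $\bar x(1,0)=1$ and $\bar x(0,1)=1/2$. This forces $\bar x=u^2+v^2/2$ and $\bar y=v^2/2$. But then $\bar x^4-\bar y^4=5\ne1$ at $(1,1)$.

**Example 5.2** (The bound $m\ge\beta$ is sharp for every $\beta>1$). Let $\beta'=\beta$. Choose a smooth, compactly supported $\phi$ with $|\phi|\le1$ and $\phi'(0)=1$, and put

$$s=|v|^{2\beta}\phi(u/v^2),\qquad s(u,0)=0.$$

Since $|s|\le b^\beta$, the set $P(\varepsilon)$ is constant. We have $\partial_u^i\partial_v^js=O(|v|^{2\beta-2i-j})$, so $s$ is $C^m$ for every integer $m<\beta$. For integer $\beta$, its derivatives of order $\beta-1$ are even Lipschitz.

On the line $u=0$, the numerator of (16) is $|v|^{2\beta-2}$ and the denominator is $O(|v|^{2\beta-2})$. So $f$ is not $C^1$. For the standard power $\beta=4$, therefore, $C^4$ tolls suffice in Corollary 4.1(b), but tolls with Lipschitz third derivatives do not.

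**Example 5.3** (A common order is needed, even for polynomial data). Let $\beta=4$, $\beta'=8$ and $s=u^2v^8$. Since $0\le s\le b^4$, the set $P(\varepsilon)$ is constant. On the curve $u=v^4$ we have $x^4=y^8+v^{16}\le257v^{16}$. The denominator of (16) is therefore $O(v^{12})$, while the numerator is $2v^{12}$. So $f$ is not $C^1$.

**Example 5.4** (Persistence cannot replace (9), even for polynomial data). Let $\beta=\beta'=5$ and $M=\tfrac12(1+(1+b^4)^5)$, and put

$$s=\tfrac12(b^5-q^5)+\tfrac18M(15ub^4-10u^3b^2+3u^5).$$

Since $b^5+q^5=2Mb^5$, we have

$$s-b^5=\tfrac18M(u-b)^3(3u^2+9ub+8b^2),\qquad s+q^5=\tfrac18M(u+b)^3(3u^2-9ub+8b^2).$$

Both quadratic factors are positive definite in $(u,b)$, so there are three cases.

- If $|u|\le b$, all three arcs have minimum cost.
- If $u>b$, then $x=b$ and $y=0$. The only nonzero excess cost is $r_2=s-b^5$.
- If $u<-b$, then $x=0$ and $y+y^5=q-s$, so that $y>q$. The only nonzero excess cost is $r_1=-s-y^5\le-s-q^5$.

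Thus $r_2=O((u-b)_+^3)$ and $r_1=O((-u-b)_+^3)$. The system is persistent, and $f$ is differentiable everywhere. On the line $u=0$, however, the numerator of (16) is $15Mb^4/8$ and the denominator is $O(b^4)$. So $f$ is not $C^1$. In particular, the equivalence in Corollary 4.1(a) does not extend to varying free-flow costs.
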